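\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

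\title{The Price of Feasibility in Stochastic Non-Smooth Non-Convex
Optimization with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data distribution reacts to the decision, the objective is evaluated by deploying a decision, and only feasible decisions can be deployed. We determine what this restriction costs for Lipschitz non-smooth non-convex objectives on closed convex sets. If queries may leave the set, $\gO(d^2\delta^{-3}\epsilon^{-3})$ noisy function values suffice to find a $(\delta,\epsilon)$-Goldstein stationary point, as in the unconstrained case. We prove that every randomized algorithm confined to the set needs $\Omega(d^2\delta^{-3}\epsilon^{-4})$ values in the worst case, when $\epsilon\le\delta$ and $d$ exceeds a polynomial in $1/\epsilon$. We also give a method that attains this bound up to logarithmic factors on every closed convex set, with no dependence on its diameter or inner radius. In high dimension, feasibility therefore changes the optimal exponent of $1/\epsilon$ to four.
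\end{abstract}

\section{Introduction}

We consider the constrained problem
\begin{align}\label{prob:main}
\min_{x\in\cX} f(x),\qquad f(x)=\E_{\xi\sim\Xi(x)}[F(x;\xi)]\quad\text{for }x\in\cX,
\end{align}
where $\cX\subseteq\R^d$ is a known closed convex set with nonempty interior and the law $\Xi(x)$ is an unknown function of the decision. The objective is Lipschitz, and need be neither smooth nor convex. Pricing and strategic classification lead to problems of this form~\cite{perdomo,hikima}. In both, a sample from $\Xi(x)$ is obtained by putting $x$ into effect. A constraint such as a price cap thus applies to every query as well as to the final answer. We model this by the following stochastic zeroth-order oracle (SZO).

\begin{asm}\label{asm:oracle}
A query at $x\in\cX$ draws a fresh sample $\xi\sim\Xi(x)$ and returns $F(x;\xi)$, which has mean $f(x)$ and variance at most $\sigma^2$. Points outside $\cX$ cannot be queried.
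\end{asm}

The usual target for non-smooth non-convex problems is a $(\delta,\epsilon)$-Goldstein stationary point~\cite{goldstein,zhang}. Suppose first that $\cX=\R^d$. If the distribution is fixed and one Lipschitz sample function can be evaluated at two points, the online-to-non-convex conversion (O2NC) of Cutkosky, Mehta and Orabona~\cite{cutkosky} leads to an SZO complexity of $\gO(d\delta^{-1}\epsilon^{-3})$~\cite{ks}. Decision dependence rules out sharing a sample between two points. For that setting, Liu, Wan, Ye and Lui~\cite{source} proved the bound $\gO(d^2\delta^{-3}\epsilon^{-3})$. They left two questions open: lower bounds and constraints.

For fixed distributions, constraints were studied by Liu, Chen, Luo and Low~\cite{liu24}, whose rates are worse than the unconstrained ones. Li, Tsuchiya and Yamanishi~\cite{li} then showed that convex constraints cost nothing; see also Buzaglo and Kornowski~\cite{buzaglo}. The conversion of~\cite{li} can be combined with the estimator of~\cite{source}, and it again preserves the rate (Remark~\ref{rmk:free}). However, the resulting method queries a sphere of radius about $\delta$ around each iterate, so it leaves $\cX$. With shared samples the radius can be shrunk at no cost in variance. With fresh samples the variance grows as the inverse square of the radius. This raises our first question.

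\medskip
\textit{Can the rate $\gO(d^2\delta^{-3}\epsilon^{-3})$ be attained by an algorithm that deploys only feasible decisions?}
\medskip

Convex optimization suggests a positive answer. There, Obozov, Dvinskikh and Gasnikov~\cite{obozov} use feasible queries to attain, on every convex body, the rate that Flaxman, Kalai and McMahan~\cite{fkm} obtain on a ball. Goldstein stationarity is local, though, and the local shape of $\cX$ varies from place to place. The smoothing distribution must then change during the run. Each change alters the smoothed objective, possibly by much more than the progress of one step. This raises a second question.

\medskip
\textit{What is the best SZO complexity that feasible queries can guarantee on every closed convex set?}
\medskip

We answer the first question in the negative, and we answer the second in high dimension up to logarithmic factors. Table~\ref{tbl} compares the results with earlier work. Below, $L$ is the Lipschitz constant and $\gamma$ is the initial optimality gap.

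\begin{table}[t]
\centering
\caption{SZO complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point. With constraints, the criterion is \eqref{eq:gm} with $\eta=\delta/\epsilon$. The lower bound holds in the regime of Corollary~\ref{cor:price}.}
\label{tbl}
\medskip
\begin{tabular}{lllll}
\toprule
Result & Set & Distribution & Queries & Complexity\\
\midrule
Kornowski and Shamir~\cite{ks} & $\R^d$ & fixed & anywhere & $\gO(d\delta^{-1}\epsilon^{-3})$\\
Li et al.~\cite{li} & convex & fixed & anywhere & $\gO(d\delta^{-1}\epsilon^{-3})$\\
Liu et al.~\cite{source} & $\R^d$ & decision-dependent & anywhere & $\gO(d^2\delta^{-3}\epsilon^{-3})$\\
\cite{li} with \cite{source} & convex & decision-dependent & anywhere & $\gO(d^2\delta^{-3}\epsilon^{-3})$\\
\midrule
Theorem~\ref{thm:upper} & convex & decision-dependent & feasible & $\widetilde{\gO}(d^2\delta^{-3}\epsilon^{-4})$\\
Theorem~\ref{thm:lower} & convex & decision-dependent & feasible & $\Omega(d^2\delta^{-3}\epsilon^{-4})$\\
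\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item Section~\ref{sec:upper} gives a feasible method whose complexity has leading term $\widetilde{\gO}(d^2\sigma^2\gamma L\delta^{-3}\epsilon^{-4})$. Its smoothing distribution is a sum of independent feasible perturbations. A new one is added only when the local geometry requires it, and a determinant argument bounds their total effect on the objective.
\item Section~\ref{sec:lower} proves the lower bound $\Omega(d^2\sigma^2\gamma L\delta^{-3}\epsilon^{-4})$, which exceeds the rate for unrestricted queries by the factor $L/\epsilon$. It holds for Gaussian noise, even when $F$ is known and the sample $\xi$ is observed. We hide the useful information in a thin tube, an idea due to Rajaraman and Han~\cite{rh} in convex bandits. The main new ingredient is a bounded periodic function that uses the tip of a cone to remove every stationary point outside the tube.
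\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\sB(x,r)$ for the closed ball, and $\Pi_{\cC}$ for the projection onto a closed convex set $\cC$. For a random vector, $\Var V=\E\norm{V-\E V}^2$. The letters $c,C$ denote positive universal constants. The notation $\widetilde{\gO}$ hides powers of $\log(2+d+L/\epsilon+\sigma/(\delta\epsilon))$. We count oracle calls only, and outputs must be feasible.

\begin{asm}\label{asm:f}
The function $f$ is $L$-Lipschitz on $\R^d$, and the initial point $x_0\in\cX$ satisfies $f(x_0)-\inf_{\cX}f\le\gamma$, where $\gamma>0$.
\end{asm}

Let $\partial f$ be the Clarke subdifferential~\cite{clarke} and let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\sB(x,\delta)}\partial f(y)$ be the Goldstein subdifferential. We measure stationarity by the local gap used in~\cite{li}, minimized over this compact convex set.

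\begin{dfn}[Constrained Goldstein stationarity]
A point $x\in\cX$ is $(\delta,\epsilon)$-stationary if
\[
\gap_\delta(x)\triangleq\min_{g\in\partial_\delta f(x)}\ \max_{y\in\cX\cap\sB(x,\delta)}\frac{\inner{g}{x-y}}{\delta}\le\epsilon .
\]
\end{dfn}

For $\cX=\R^d$ this is the usual condition $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$. If $f$ is given only on $\cX$, one may prefer to build $\partial_\delta f$ from gradients at feasible points alone. Both of our theorems remain true in that case: the upper bound uses no other gradients, and removing gradients can only increase the gap in the lower bound.

The criterion of~\cite{liu24,li} is the gradient mapping with a step size $\eta>0$,
\begin{align}\label{eq:gm}
\min_{g\in\partial_\delta f(x)}\frac{\norm{x-\Pi_{\cX}(x-\eta g)}}{\eta}\le\epsilon .
\end{align}
The next proposition transfers our results to it.

\begin{prop}\label{prop:gm}
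Let $x\in\cX$.
\begin{enumerate}
\item[(a)] If $\gap_\delta(x)\le\epsilon$, then \eqref{eq:gm} holds for every $\eta\ge\delta/\epsilon$.
\item[(b)] If \eqref{eq:gm} holds for some $\eta\le\delta/\epsilon$, then some $x^+\in\cX\cap\sB(x,\delta)$ has $\gap_{2\delta}(x^+)\le\epsilon$.
\end{enumerate}
\end{prop}

\begin{rmk}[Unrestricted queries]\label{rmk:free}
Given unbiased gradient estimates with second moment $G^2$, and $\epsilon\le\min\{G,\gamma/\delta\}$, the method of~\cite{li} achieves \eqref{eq:gm} in expectation for every $\eta>0$ with $\gO(\gamma G^2\delta^{-1}\epsilon^{-3})$ estimates. Apply it to the average $f_{\delta/2}$ of $f$ over balls of radius $\delta/2$, which satisfies $\partial_{\delta/2}f_{\delta/2}\subseteq\partial_\delta f$~\cite[Lemma~4]{ks}. The estimator of~\cite[Lemma~3.1]{source} has $G^2=\gO(d^2\sigma^2\delta^{-2}+dL^2)$. If the oracle answers outside $\cX$, the SZO complexity is therefore
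\[
\gO\big((\gamma+\delta L)(d^2\sigma^2\delta^{-3}+dL^2\delta^{-1})\,\epsilon^{-3}\big).
\]
\end{rmk}

\subsection{Randomized Smoothing with General Kernels}

\begin{dfn}[Kernel]
A kernel is a pair $(Z,S)$ of random vectors in $\R^d$ such that $Z$ is bounded and has a density, $\E\norm{S}^2<\infty$, and
\begin{align}\label{eq:kernel}
\E[h(Z)S]=\E[\nabla h(Z)]\qquad\text{for every Lipschitz }h:\R^d\to\R .
\end{align}
Its information matrix is $J=\E[SS^\top]$. The width of a compact convex set $\cC$ with respect to $J$ is
\[
\wid_J(\cC)\triangleq\E\max_{v\in\cC}\inner{J^{1/2}U}{v},\qquad U\sim\cN(0,I_d).
\]
\end{dfn}

\begin{prop}\label{prop:kernel}
Kernels have the following properties.
\begin{enumerate}
\item[(a)] $\E S=0$. If $\norm{Z-z}\le R$ almost surely for a fixed $z$, then $J\succeq R^{-2}I$.
\item[(b)] For invertible $A$, the pair $(AZ+z,A^{-\top}S)$ is a kernel. Its information matrix $J_A=A^{-\top}JA^{-1}$ satisfies $\wid_{J_A}(A\cC)=\wid_J(\cC)$.
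\item[(c)] Every ball of radius $R$ contains the support of $Z$ for a kernel with $J=\pi^2dR^{-2}I$.
\end{enumerate}
\end{prop}

\subsection{The Online Learner}

O2NC chooses its steps by online linear optimization. We need a learner whose regret is controlled by the width and which uses only second moments. The following one is an adaptation of the tree of experts of Cesa-Bianchi and Lugosi~\cite{cbl}.

\begin{lem}\label{lem:learner}
Let $\cC$ be compact and convex, $J\succ0$, $\wid_J(\cC)\le\omega$, and $M\ge2$. In rounds $t=1,\dots,M$, a learner picks an $\cF_{t-1}$-measurable $v_t\in\cC$ and then sees an $\cF_t$-measurable $\hat g_t$ with
$\E[\hat g_t\mid\cF_{t-1}]=g_t$ and $\E[\hat g_t\hat g_t^\top\mid\cF_{t-1}]\preceq G^2J$.
There is a learner such that, for a universal constant $C_0$,
\[
\E\max_{v\in\cC}\frac1M\sum_{t=1}^M\inner{g_t}{v_t-v}\le\frac{C_0\,G\omega\log M}{\sqrt M}.
\]
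\end{lem}

\section{Feasible Zeroth-Order O2NC for Decision-Dependent Problems}\label{sec:upper}

We query points of the form $(1-\alpha)y+Z$ with $y\in\cX$ and $Z\in\alpha\cX$, which are feasible by convexity. Let $\cC=\cX\cap\sB(x,\delta/2)$ be the local piece of $\cX$ at the current point. Switching to a new kernel supported in $\alpha\cC$ can raise the smoothed objective by about $\alpha\delta L$, whereas one step gains about $\delta\epsilon$. Switching at every step thus calls for $\alpha\approx\epsilon/L$, which multiplies the noise variance by $(L/\epsilon)^2$.

We instead keep a kernel for an epoch of $m$ steps and enlarge it when needed. Section~\ref{sec:est} shows that a total weight $\alpha\approx1/m$ serves the whole epoch, whatever path is taken. The loss $\delta L/m$ balances the gain $m\delta\epsilon$ at $m^2\approx L/\epsilon$.

\subsection{Feasible Gradient Estimators}\label{sec:est}

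The first lemma says that a set of large width contains a perturbation that substantially reduces the information matrix. Its proof relates width to metric projections, in the spirit of Pathak and Zhivotovskiy~\cite{pz}. It also uses a Stein kernel bound of the type in~\cite{cfp}.

\begin{lem}[Enlargement]\label{lem:enlarge}
Let $(Z,S)$ be a kernel with information matrix $J$, and let $\cC$ be compact and convex with $w=\wid_J(\cC)>0$. There exist $\lambda\in[1/(4w),\,2d/w]$, a random vector $P\in\lambda\cC$ independent of $(Z,S)$, and a kernel $(Z+P,S')$ whose information matrix $J'$ satisfies
\[
\log\det J'\le\log\det J-\frac{\lambda w}{4\lceil\log_2(8d)\rceil}.
\]
\end{lem}

Each epoch starts from a crude kernel. By John's theorem, a convex body $\cC$ satisfies $\sB(z,1)\subseteq\cC\subseteq\sB(z,d)$ for some $z$ in suitable linear coordinates. The \emph{initial kernel in $\alpha\cC$} is the kernel of Proposition~\ref{prop:kernel}(c) for the ball $\sB(\alpha z,\alpha)$ in these coordinates.

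Algorithm~\ref{alg} gives the method. As in~\cite{li}, the anchor $x$ is fixed during a block and then moves to a random proposal of the learner. The handling of the kernel is new.

\begin{algorithm}[htbp]
\caption{Feasible ZO-O2NC}\label{alg}
\begin{algorithmic}[1]
\Require radius $\delta$, number of epochs $K$, blocks per epoch $m$, block length $M$
\State $D=\delta/2$, \ $\omega=48\,dm\lceil\log_2(9dm)\rceil^2$, \ $G^2=2\sigma^2+L^2D^2/m^2$, \ $x=x_0$
\For{each of $K$ epochs}
\State $\alpha=1/(4m)$; let $(Z,S)$ be the initial kernel in $\alpha(\cX\cap\sB(x,D))$\label{ln:init}
\For{each of $m$ blocks}
\State Record $x$ as an anchor and set $\cC=\cX\cap\sB(x,D)$
\While{$\wid_J(\cC)>\omega$, where $J=\E[SS^\top]$,}
\State Apply Lemma~\ref{lem:enlarge}; set $(Z,S)\gets(Z+P,S')$ and $\alpha\gets\alpha+\lambda$\label{ln:enlarge}
\EndWhile
\State Start the learner of Lemma~\ref{lem:learner} with $\cC,J,\omega,G,M$
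\For{$t=1,\dots,M$}
\State Receive $v_t$, draw $s_t\sim\mathrm{Unif}[0,1]$, and set $y_t=(1-\alpha)(x+s_t(v_t-x))$
\State Draw independent copies $(Z_t,S_t)$ and $(Z_t',S_t')$ of the kernel
\State Give the learner $\hat g_t=\big(F(y_t+Z_t;\xi_t)-F(y_t+Z_t';\xi_t')\big)S_t$
\EndFor
\State $x\gets v_\tau$ with $\tau\sim\mathrm{Unif}\{1,\dots,M\}$\label{ln:move}
\EndFor
\State $x\gets(1-\alpha)x+Z$ for a fresh draw of $Z$\label{ln:reset}
\EndFor
\State Return a uniformly random one of the $Km$ anchors as $x_{\rm out}$
\end{algorithmic}
\end{algorithm}

The weight stays small because the determinant can decrease only by a bounded amount. This resembles the analysis of rarely switching linear bandits~\cite{aps}.

\begin{lem}\label{lem:budget}
In Algorithm~\ref{alg}, every while loop terminates and $\alpha\le1/(2m)$ at all times.
\end{lem}

Within a block, let $\cF_{t-1}$ contain all randomness drawn before $s_t$, and put $\phi(y)=\E_Zf((1-\alpha)y+Z)$.

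\begin{lem}\label{lem:est}
Under Assumptions~\ref{asm:oracle} and~\ref{asm:f}, every query of a block with anchor $x$ lies in $\cX\cap\sB(x,\delta)$. The mean $g_t=\E[\hat g_t\mid\cF_{t-1}]$ and the second moment satisfy
\[
g_t\in\partial_\delta f(x),\qquad
\phi(v_t)-\phi(x)=(1-\alpha)\inner{g_t}{v_t-x},\qquad
\E[\hat g_t\hat g_t^\top\mid\cF_{t-1}]\preceq G^2J .
\]
\end{lem}

\subsection{Convergence Analysis}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{asm:oracle} and~\ref{asm:f} hold, and let $0<\epsilon\le L$. Run Algorithm~\ref{alg} with
\[
m=\big\lceil\sqrt{3L/\epsilon}\,\big\rceil,\qquad K=\Big\lceil\frac{6\gamma}{D\epsilon m}\Big\rceil,
\]
and the least $M\ge2$ such that $C_0G\omega\log M/\sqrt M\le D\epsilon/6$. Then all queries are feasible, $\E[\gap_\delta(x_{\rm out})]\le\epsilon$, and
\[
N_{\rm SZO}=2KmM=\widetilde{\gO}\Big(d^2\big(\gamma+\delta\sqrt{L\epsilon}\,\big)\big(\sigma^2L\,\delta^{-3}\epsilon^{-4}+L^2\delta^{-1}\epsilon^{-3}\big)\Big).
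\]
\end{thm}

The bound depends on $\cX$ only through $d$. It is $\widetilde{\gO}(d^2\sigma^2\gamma L\delta^{-3}\epsilon^{-4})$ whenever $\gamma,\sigma\ge\delta\sqrt{L\epsilon}$.

\section{A Matching Lower Bound}\label{sec:lower}

We now show that no algorithm avoids the extra factor $L/\epsilon$. We first build the instance in units where $\delta$ and $\epsilon$ are constants.

\subsection{The Hard Instance}

Fix $r\ge1000$ and an integer $T\ge1$, and put $n=\lfloor d/4\rfloor$ and $n'=\lfloor n/T\rfloor$. Write a decision as
\[
x=(\theta,s,p,q,z_1,\dots,z_T)\in\R\times\R\times\R^n\times\R^n\times(\R^{n'})^T .
\]
The remaining coordinates are unconstrained and do not affect $f$. The feasible set is the product of a long thin cone with balls and lines:
\begin{align}\label{eq:set}
\cX=\big\{x:\ 0\le s\le r,\quad\norm p\le s/r,\quad\norm q\le4s/r,\quad\norm{z_j}\le5\ \text{for all }j\big\}.
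\end{align}
The hidden parameter consists of $W\in\R^{n\times n}$, vectors $u_1,\dots,u_T\in\R^n$, and unit vectors $w_1,\dots,w_T\in\R^{n'}$. We call it \emph{regular} if $\norm W\le3$ and $0.9\le\norm{u_j}\le1.1$ for all $j$. Put
\[
a_j=\inner{u_j}{p},\qquad\zeta_j=\inner{w_j}{z_j},\qquad\psi(a)=\min\{1,\max\{0,a\}\}.
\]

\paragraph{The chain.} As in~\cite{carmon}, hidden directions must be found one after another. Define
\begin{align*}
\pi_j&=\big(1-\psi(\zeta_j-2)\big)\prod_{i<j}\psi(\zeta_i-2),&
\varphi(a,\zeta)&=-4\psi\Big(\frac{a+2}4\Big)-\psi(4a-1)(\zeta+6),\\
\Lambda&=-60\sum_j\psi\Big(\frac{\zeta_j-1}3\Big),&
\Gamma&=\sum_j\pi_j\,\varphi(a_j,\zeta_j),\qquad\Gamma_*=-\sum_j\pi_j(\zeta_j+6).
\end{align*}
The weights $\pi_j$ select the first unfinished stage. At that stage $\Gamma$ rewards aligning $p$ with $u_j$, and only afterwards rewards raising $\zeta_j$. Once $\zeta_j>1$, the term $\Lambda$ takes over and completes the stage.

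\paragraph{The tube.} Following~\cite{rh}, we make $\Gamma$ visible only near the graph of $W$. We also mark the tip of the cone:
\[
\chi=\psi\big(22-r\norm{q-Wp}\big),\qquad\chi_0=\psi(3-s),\qquad\chi_*=\max\{\chi_0-\chi,0\}.
\]

\paragraph{The pump.} Let $H=12000\,r$. Define continuous $8$-periodic functions by setting, for $\theta\in[0,8]$,
\begin{align*}
h_0&=H\big(\psi(\theta-4)-\theta/8\big),&
h_1&=H\big(\psi(\theta)-\psi(\theta-2)+\psi(\theta-4)-\theta/8\big),\\
h_2&=H\big(\psi(\theta)-\theta/8\big),&
b&=250\big(1-2\psi(\theta-2)+2\psi(\theta-6)\big).
\end{align*}
On $\cX_1=\cX+\sB(0,1)$ the objective is
\begin{align}\label{eq:hard}
f=\underbrace{h_0\chi_0+h_1(\chi-\chi_0)+h_2(1-\chi)+b\,s+\Lambda+\chi\Gamma}_{\triangleq f^\circ}\ +\ \chi_*\Gamma_* ,
\end{align}
and elsewhere $f(x)=f(\Pi_{\cX_1}x)$.

Outside the tube $\Gamma$ provides no slope, and the pump prevents stationary points there. The functions $h_0,h_1,h_2$ are the heights of the tip, of the rest of the tube, and of the outside. All three drift downward in $\theta$, so increasing $\theta$ usually decreases $f$. To keep $f$ bounded they must be raised in each period, and another descent direction must be available at that moment. For $\theta\in[0,1]$ everything except the tip is raised, while the term $b\,s$ slopes toward the tip. For $\theta\in[4,5]$ the tip and the tube are raised, while $b\,s$ slopes toward the wide end, where the chain provides descent inside the tube. This works because the tube fills the whole cross-section at the tip. The last term of \eqref{eq:hard} is never observed. It keeps gradients at nearby infeasible points from certifying stationarity.

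\begin{lem}\label{lem:geometry}
For a regular parameter, the following hold.
\begin{enumerate}
\item[(a)] $f$ is $C(r^2+\sqrt T)$-Lipschitz on $\R^d$, $|f|\le C(r+T)$, and $f=f^\circ$ on $\cX$.
\item[(b)] If $x\in\cX$ and $\min_j\zeta_j\le3.5$, then $\gap_{1/100}(x)>1/400$.
\end{enumerate}
\end{lem}

\subsection{The Query Complexity}

Until $W$ is learned, an algorithm can explore new directions inside the tube only with probes of length about $1/r$. Each stage then costs $n^2r^2\sigma^2$ queries, up to a constant.

\begin{lem}\label{lem:info}
Draw all entries of $W,u_1,\dots,u_T$ from $\cN(0,1/n)$ and each $w_j$ uniformly from the unit sphere, all independently. Let a randomized algorithm make $N$ queries in $\cX$, each answered by $f^\circ$ plus independent $\cN(0,\sigma^2)$ noise. Suppose that
\[
1\le N\le10^{-11}\,Tn^2r^2\sigma^2\qquad\text{and}\qquad n\ge CT(r^6+\log N)
\]
for a sufficiently large universal $C$. Then, with probability at least $3/5$, the parameter is regular and the output satisfies $\min_j\zeta_j\le1$.
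\end{lem}

The walls of the tube have height of order $r$ and width $1/r$, so $L/\epsilon$ is of order $r^2$. Rescaling gives the lower bound.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Suppose that $\epsilon\le cL$, that $\delta\sqrt{L\epsilon}\le\gamma\le\delta L^2/\epsilon$, and that
\[
1\le N\le c\,\frac{d^2\sigma^2\gamma L}{\delta^3\epsilon^4},\qquad
d\ge C\,\frac{\gamma}{\delta\epsilon}\Big(\frac{L^3}{\epsilon^3}+\log N\Big).
\]
Then there is a closed convex set $\cX\subseteq\R^d$ such that every randomized algorithm making $N$ feasible queries fails on some $f$ satisfying Assumption~\ref{asm:f}, with $\Xi(x)=\cN(f(x),\sigma^2)$ and $F(x;\xi)=\xi$. More precisely, with probability at least $1/2$, no point of $\cX$ within distance $\delta$ of its output is $(\delta,\epsilon)$-stationary.
\end{thm}

\begin{cor}\label{cor:price}
Let $\epsilon\le cL$, $\sigma\ge\delta L$ and $\delta L\le\gamma\le\delta L^2/\epsilon$. Let $d$ exceed a fixed polynomial in $L/\epsilon$ and $\log(\sigma/(\delta\epsilon))$. In the worst case over closed convex sets, the number of feasible queries needed to find a $(\delta,\epsilon)$-stationary point with probability $2/3$ is
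\[
\widetilde\Theta\big(d^2\sigma^2\gamma L\,\delta^{-3}\epsilon^{-4}\big).
\]
The same holds for criterion \eqref{eq:gm} with $\eta=\delta/\epsilon$, for which $\gO(d^2\sigma^2\gamma\,\delta^{-3}\epsilon^{-3})$ unrestricted queries suffice.
\end{cor}

For $\gamma=\sigma=L=1$, the conditions on the accuracy reduce to $\epsilon\le\delta\le1$ and $\epsilon\le c$.

\begin{rmk}\label{rmk:compact}
The set \eqref{eq:set} is unbounded. Theorem~\ref{thm:lower} also holds for a compact set, with a diameter exponential in $N$; see Appendix~\ref{app:final}.
\end{rmk}

\section{Conclusions and Future Works}

Convex constraints leave the known rate for non-smooth non-convex decision-dependent problems unchanged, as long as infeasible decisions may be tried. If they may not, the optimal SZO complexity in high dimension is $\widetilde\Theta(d^2\delta^{-3}\epsilon^{-4})$. The number $\sqrt{L/\epsilon}$ governs both bounds: it is the length of an epoch in the algorithm and the aspect ratio of the cone in the hard instance.

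Three questions remain open. We have not determined the complexity for fixed $d$ as $\epsilon\to0$, where an algorithm has time to learn the tube. We have not determined how a moderate diameter reduces the price. Finally, Algorithm~\ref{alg} is efficient in queries only, since its learner uses nets of exponential size, and a polynomial-time version would be of interest.

\appendix

\section{The Proof of Section~\ref{sec:prelim}}

\subsection{The Proof of Proposition~\ref{prop:gm}}
\begin{proof}
Let $g$ attain the minimum in the hypothesis. Put $x^+=\Pi_{\cX}(x-\eta g)$ and $\rho=\norm{x-x^+}$. The projection satisfies
\begin{align}\label{eq:proj}
\inner{x-\eta g-x^+}{y-x^+}\le0\qquad\text{for all }y\in\cX .
\end{align}
(a) Taking $y=x$ and using convexity of $\cX$ gives $\rho^2/\eta\le\inner g{x-x^+}\le\epsilon\max\{\delta,\rho\}$. Since $\eta\epsilon\ge\delta$, this is impossible if $\rho>\eta\epsilon$.

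(b) Here $\rho\le\eta\epsilon\le\delta$, so $g\in\partial_{2\delta}f(x^+)$. By \eqref{eq:proj}, $\inner g{x^+-y}\le\epsilon\norm{y-x^+}$ for all $y\in\cX$.
\end{proof}

\subsection{The Proof of Proposition~\ref{prop:kernel}}
\begin{proof}
(a) Take $h=1$ in \eqref{eq:kernel} to get $\E S=0$. For a unit vector $v$, the choice $h(y)=\inner v{y-z}$ gives $1=\E[\inner v{Z-z}\inner vS]\le R\sqrt{v^\top Jv}$.

(b) The identity \eqref{eq:kernel} follows from the chain rule. The widths agree because $A^\top J_A^{1/2}U$ has covariance $J$.

(c) Let the coordinates $Z_i$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$, and let $S_i=\pi\tan(\pi Z_i/2)$. The density vanishes at $\pm1$, so integration by parts gives \eqref{eq:kernel}, and $J=\pi^2I$. Scale by $R/\sqrt d$ and translate.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:learner}}
\begin{proof}
Measure distances by $\norm v_J=\norm{J^{1/2}v}$. A segment of length $\rho$ has width $\rho/\sqrt{2\pi}$, so $\cC$ has diameter at most $3\omega$. For $j=0,\dots,j_*$, where $j_*=\lceil\log_2M\rceil$, let $\rho_j=3\omega2^{-j}$ and let $\mathcal A_j$ be a maximal subset of $\cC$ with pairwise distances greater than $\rho_j$. Then $\mathcal A_j$ is a $\rho_j$-net and $|\mathcal A_0|=1$. Sudakov's inequality~\cite{vershynin} states that $\rho_j\sqrt{\log|\mathcal A_j|}\le C\wid_J(\cC)$. Hence $\log|\mathcal A_j|\le C4^j$.

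Form a tree with levels $\mathcal A_j$ by joining each node to a nearest node of the previous level, and delete the nodes that have no descendant at level $j_*$. Each node $a$ makes a prediction $v_t^a\in\cC$. A leaf predicts itself. For a node $b$ at level $j$ with parent $a$, let
\[
X_t^b=\eta_j\inner{\hat g_t}{v_t^a-v_t^b},\qquad\eta_j=\frac{4^j}{24G\omega\sqrt M},
\]
and let $\bar X_t^b$ be $X_t^b$ clipped to $[-1,1]$. The node $a$ predicts the average $v_t^a=\sum_bp_t^bv_t^b$ over its children, with weights $p_t^b\propto\exp(\sum_{i<t}\bar X_i^b)$. The learner plays the prediction of the root.

All leaves below $a$ are within $2\rho_{j-1}$ of $a$, so $\norm{v_t^a-v_t^b}_J\le8\rho_j$. Therefore
\[
\E[(X_t^b)^2\mid\cF_{t-1}]\le(8\eta_jG\rho_j)^2=4^j/M .
\]
Let $\mu_t^b=\E[X_t^b\mid\cF_{t-1}]$. For every real $X$ we have $e^{\pm\bar X}\le1\pm X+X^2$. Use the plus sign together with $\sum_bp_t^bX_t^b=0$ for each family of siblings, and use the minus sign together with $1+y\le e^y$. Induction on $t$ gives, with $b$ ranging over level $j$,
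\[
\E\sum_b\exp\Big(\sum_t\bar X_t^b\Big)\le|\mathcal A_j|e^{4^j},\qquad
\E\sum_b\exp\Big(\sum_t(\mu_t^b-\bar X_t^b)\Big)\le|\mathcal A_j|e^{4^j}.
\]
By the AM--GM inequality, $\E\sum_b\exp(\frac12\sum_t\mu_t^b)\le|\mathcal A_j|e^{4^j}$. Jensen's inequality now gives
\[
\E\max_b\sum_t\inner{g_t}{v_t^{{\rm parent}(b)}-v_t^b}\le\frac{2(\log|\mathcal A_j|+4^j)}{\eta_j}\le CG\omega\sqrt M .
\]
The regret against a leaf is a sum of $j_*$ such terms. Finally, $|\inner{g_t}v|\le G\norm v_J$, so replacing the comparator by its nearest leaf costs at most $MG\rho_{j_*}\le3G\omega$.
\end{proof}

\section{The Proof of Section~\ref{sec:upper}}

\subsection{The Proof of Lemma~\ref{lem:enlarge}}
\begin{proof}
By Proposition~\ref{prop:kernel}(a) and (b), we may assume $J=I$. Let $U\sim\cN(0,I)$ be independent of $(Z,S)$, and let $\ell=\lceil\log_2(8d)\rceil$.

\textbf{Step 1: a projection with large variance.} Define
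\[
\Psi(\lambda)=\max_{z\in\cC}\ \E\max_{v\in\cC}\Big[\inner Uv-\frac\lambda2\norm{v-z}^2\Big].
\]
Let $z_\lambda$ attain the outer maximum. The inner maximum is then attained at $V_\lambda=\Pi_{\cC}(z_\lambda+U/\lambda)$. For any random $V\in\cC$, the choice $z=\E V$ shows that
\begin{align}\label{eq:Psi}
\Psi(\lambda)\ge\E\inner UV-\tfrac\lambda2\Var V .
\end{align}
Equality holds for $V=V_\lambda$, since $\E\norm{V_\lambda-z_\lambda}^2\ge\Var V_\lambda$. Applying \eqref{eq:Psi} at $2\lambda$ to $V_\lambda$ yields
\[
\Psi(\lambda)-\Psi(2\lambda)\le\tfrac\lambda2\Var V_\lambda .
\]
Every random $V\in\cC$ has $\Var V\le\operatorname{diam}(\cC)^2/2\le\pi w^2$. For $\lambda_0=1/(4w)$, \eqref{eq:Psi} thus gives $\Psi(\lambda_0)\ge w-\pi w/8\ge w/2$. Maximizing over all $v\in\R^d$ gives $\Psi(\lambda)\le d/(2\lambda)$, so $\Psi(2^\ell\lambda_0)\le w/4$. Hence some $\lambda=2^i\lambda_0$ with $0\le i<\ell$ has $\Psi(\lambda)-\Psi(2\lambda)\ge w/(4\ell)$. This $\lambda$ lies in $[1/(4w),2d/w]$. Set
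\[
P=\lambda V_\lambda=\Pi_{\lambda\cC}(\lambda z_\lambda+U).
\]
Then $P$ is a $1$-Lipschitz function of $U$, and its covariance $\Sigma$ satisfies $\tr\Sigma\ge\lambda w/(2\ell)$.

\textbf{Step 2: integration by parts for $P$.} Write $P-\E P=\beta(U)$. Let $\mathcal L$ be the Ornstein--Uhlenbeck generator and let $\kappa=(-\mathcal L)^{-1}\beta$, coordinate by coordinate. That is, $\kappa$ is obtained by dividing the degree-$k$ Hermite component of $\beta$ by $k$. Let $A=\mathrm D\kappa(U)\,\mathrm D\beta(U)^\top$, where $\mathrm D$ denotes the Jacobian. Gaussian integration by parts gives
\begin{align}\label{eq:stein}
\E[\phi(P)(P-\E P)]=\E[A\nabla\phi(P)]\qquad\text{for all }\phi\in C^1(\R^d).
\end{align}
Linear $\phi$ gives $\E A=\Sigma$. Since $\norm{\mathrm D\beta}\le1$, every $v\in\R^d$ satisfies
\[
\E\norm{A^\top v}^2\le\E\norm{\nabla\inner v\kappa}^2=\E[\inner v\kappa\inner v\beta]\le\E\inner v\beta^2 .
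\]
Thus $\E[AA^\top]\preceq\Sigma$.

\textbf{Step 3: the new kernel.} Set $S'=\frac12(P-\E P)+(I-\frac12A)S$. The vector $Z+P$ is bounded and has a density. For Lipschitz $h$, the function $\phi(y)=\E h(Z+y)$ is $C^1$ because $Z$ has a density, and $\nabla\phi(y)=\E\nabla h(Z+y)=\E[h(Z+y)S]$. By independence and \eqref{eq:stein},
\[
\E[h(Z+P)S']=\tfrac12\E[A\nabla\phi(P)]+\E[(I-\tfrac12A)\nabla\phi(P)]=\E\nabla h(Z+P).
\]
So $(Z+P,S')$ is a kernel. Since $\E S=0$ and $\E[SS^\top]=I$,
\[
J'=\tfrac14\Sigma+I-\Sigma+\tfrac14\E[AA^\top]\preceq I-\tfrac12\Sigma .
\]
Hence $\log\det J'\le\tr(J'-I)\le-\lambda w/(4\ell)$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:budget}}
\begin{proof}
Let $x_1,x_2,\dots$ be the anchors of an epoch and let $\cC_k=\cX\cap\sB(x_k,D)$. At any time,
\begin{align}\label{eq:support}
Z\in\sum_i\lambda_i\cC_{k_i}\qquad\text{with}\qquad\sum_i\lambda_i=\alpha,
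\end{align}
where the sum covers the initial kernel and the enlargements made so far. Consecutive anchors are within distance $D$, so convexity gives
\[
\cC_k\subseteq\cX\cap\sB(x_1,mD)\subseteq x_1+m(\cC_1-x_1).
\]
Now pass to the coordinates that define the initial kernel. Widths and differences of log-determinants do not change. In these coordinates the initial information matrix is $16\pi^2dm^2I$, and $\cC_k\subseteq\sB(x_1,2dm)$. As long as $\alpha\le1/m$, we have $\norm{Z-\alpha x_1}\le2d$, and Proposition~\ref{prop:kernel}(a) gives $J\succeq(2d)^{-2}I$. With $\ell_0=\lceil\log_2(9dm)\rceil$, the total decrease of $\log\det J$ is then at most
\[
d\log(64\pi^2d^3m^2)\le3d\ell_0 .
\]
An enlargement of weight $\lambda$ decreases $\log\det J$ by at least $\lambda\omega/(4\ell_0)$. Hence $\alpha\le1/m$ implies
\[
\alpha\le\frac1{4m}+\frac{12d\ell_0^2}\omega=\frac1{2m}.
\]
One enlargement adds at most $2d/\omega\le1/(2m)$ to $\alpha$, so $\alpha\le1/(2m)$ follows by induction. Each enlargement also decreases $\log\det J$ by at least $1/(16\ell_0)$, so there are finitely many.
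\end{proof}

\subsection{The Proof of Lemma~\ref{lem:est}}
\begin{proof}
By \eqref{eq:support}, $Z\in\alpha\cX$, so the queries are feasible. Every set in \eqref{eq:support} has diameter at most $2D$ and lies in $\sB(x,mD)$, where $x$ is the current anchor. Lemma~\ref{lem:budget} therefore gives
\[
\norm{Z_t-\alpha x}\le D/2,\qquad\norm{Z_t-Z_t'}\le D/m .
\]
The first bound holds for $Z_t'$ too, and it shows that the queries are within $3D/2<\delta$ of $x$.

Given $y_t$, the second function value is independent of $S_t$, which has mean zero. By \eqref{eq:kernel},
\[
g_t=\int_0^1\E_Z\nabla f\big((1-\alpha)(x+s(v_t-x))+Z\big)\,ds .
\]
This is an average of gradients at points of $\cX\cap\sB(x,\delta)$, so it lies in $\partial_\delta f(x)$. The identity for $\phi$ is the fundamental theorem of calculus. Finally, given $\cF_{t-1},s_t,Z_t,S_t,Z_t'$, the difference of the two function values has second moment at most $2\sigma^2+L^2D^2/m^2=G^2$.
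\end{proof}

\subsection{The Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We track the potential $\Phi=\E_Zf((1-\alpha)x+Z)$, with $\alpha=0$ and $Z=0$ between epochs. It starts at $f(x_0)$ and is never below $\inf_{\cX}f$. It changes in three ways.

Lines~\ref{ln:init} and~\ref{ln:enlarge} add some $P\in\lambda(\cX\cap\sB(x,D))$ to $Z$ and add $\lambda$ to $\alpha$. The argument of $f$ moves by $\norm{P-\lambda x}\le\lambda D$. By Lemma~\ref{lem:budget}, these steps raise $\Phi$ by at most $LD/(2m)$ per epoch.

Line~\ref{ln:reset}, after which the kernel is discarded, preserves $\Phi$ in expectation.

For line~\ref{ln:move}, let $\bar g=\frac1M\sum_tg_t\in\partial_\delta f(x)$. If $y\in\cX\cap\sB(x,\delta)$, then $(x+y)/2\in\cC$. Hence $\max_{v\in\cC}\inner{\bar g}{x-v}\ge D\gap_\delta(x)$. Condition on the start of the block. Lemmas~\ref{lem:est} and~\ref{lem:learner}, the choice of $M$, and $\frac12\le1-\alpha\le1$ give
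\begin{align*}
\E[\phi(v_\tau)-\phi(x)]
&=(1-\alpha)\,\E\Big[\max_{v\in\cC}\frac1M\sum_t\inner{g_t}{v_t-v}-\max_{v\in\cC}\inner{\bar g}{x-v}\Big]
\le\frac{D\epsilon}6-\frac D2\gap_\delta(x).
\end{align*}
Summing all changes of $\Phi$ and dividing by $KmD/2$,
\[
\E[\gap_\delta(x_{\rm out})]\le\frac{2\gamma}{DKm}+\frac L{m^2}+\frac\epsilon3\le\epsilon .
\]
The query count follows from $Km=\gO\big((\gamma+\delta\sqrt{L\epsilon})/(\delta\epsilon)\big)$ and
\[
M=\widetilde{\gO}\big(G^2d^2m^2\delta^{-2}\epsilon^{-2}\big)=\widetilde{\gO}\big(d^2\sigma^2L\delta^{-2}\epsilon^{-3}+d^2L^2\epsilon^{-2}\big).\qedhere
\]
\end{proof}

\section{The Proof of Section~\ref{sec:lower}}

\subsection{The Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
All statements about derivatives hold almost everywhere, and $\partial_v$ denotes the derivative along $v$. On $\cX_1$ we have $|\zeta_j|\le6$, and so
\[
\varphi\in[-16,0],\qquad\partial_a\varphi\in[-49,0],\qquad\partial_\zeta\varphi=-\psi(4a-1),\qquad\partial_a\varphi\le-1\ \text{ if }|a|<2 .
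\]
Since $\pi_j\ge0$ and $\sum_j\pi_j\le1$, we have $\Gamma\in[-16,0]$ and $\Gamma_*\in[-12,0]$. The part of $\Gamma$ that depends on $\zeta_j$ is
\[
\prod_{i<j}\psi(\zeta_i-2)\cdot\Big[\big(1-\psi(\zeta_j-2)\big)\varphi(a_j,\zeta_j)+\psi(\zeta_j-2)R_j\Big],
\]
where $R_j\in[-16,0]$ does not depend on $\zeta_j$. Hence $|\partial_{\zeta_j}\Gamma|\le17$, and likewise $|\partial_{\zeta_j}\Gamma_*|\le13$. Note also that $\chi+\chi_*\le1$.

\textbf{Part (a).} The functions $h_i$ and $b\,s$ are $\gO(r)$ in size and $\gO(r)$-Lipschitz on $\cX_1$. The cutoffs are $\gO(r)$-Lipschitz with values in $[0,1]$. The functions $\Lambda,\Gamma,\Gamma_*$ are $\gO(\sqrt T)$-Lipschitz, and $|\Lambda|\le60T$. This gives both bounds on $\cX_1$, and composing with the projection preserves them. If $x\in\cX$ and $s\le3$, then $r\norm{q-Wp}\le7s\le21$, so $\chi=1$. If $s\ge3$, then $\chi_0=0$. Thus $\chi_*=0$ on $\cX$.

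\textbf{Part (b).} Let $\cU$ be the open ball of radius $1/50$ around $x$. We will find a vector $v$ with
\begin{align}\label{eq:descent}
x+v\in\cX,\qquad\norm v\le11,\qquad\partial_vf\le-1/32\ \text{ on }\cU .
\end{align}
The Clarke subdifferential is unchanged if gradients on a null set are ignored~\cite[Theorem~2.5.1]{clarke}. So \eqref{eq:descent} gives $\inner gv\le-1/32$ for all $g\in\partial_{1/100}f(x)$, and the choice $y=x+v/1100$ shows that $\gap_{1/100}(x)\ge1/352$. Below, case distinctions and directions refer to the coordinates of $x$, while bounds on derivatives hold throughout $\cU$. We write $e_\theta,e_s$ for the coordinate vectors.

We first choose a stage $j$.
\begin{itemize}
\item[(A)] If some $\zeta_j\in[1.5,3.5]$, take this $j$. Then $\partial_{\zeta_j}f\le-20+17=-3$.
\item[(B)] Otherwise take the first $j$ with $\zeta_j<1.5$. Then $\zeta_i>3.5$ for $i<j$, so $\pi_j=1$ on $\cU$, and $\partial_{\zeta_j}f\le-\chi\psi(4a_j-1)-\chi_*$.
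\end{itemize}
Let $v_z$ be the displacement that moves $z_j$ to $5w_j$. It is feasible, has norm at most $10$, and raises $\zeta_j$ by at least $1.5$. Therefore
\begin{align}\label{eq:vz}
\partial_{v_z}f\le-\chi_*\ \text{ always},\qquad\partial_{v_z}f\le-\chi\ \text{ if (A) holds or }a_j\ge0.6 .
\end{align}
We now distinguish three cases according to $\theta$ modulo $8$.

\textbf{Case 1: $\theta\in(1.5,3.5)\cup(5.5,7.5)$.} On $\cU$ we have $h_0'=h_2'=-H/8$, $h_1'\in\{-H/8,-9H/8\}$, and $|b's|\le500(r+1)\le H/16$. Thus $\partial_\theta f\le-H/16+H\chi_*$. By \eqref{eq:vz}, the vector $v=e_\theta/H+v_z$ satisfies \eqref{eq:descent}.

\textbf{Case 2: $\theta\in[-0.5,1.5]$.} On $\cU$ we have $h_1=h_2\ge h_0$, $h_0'=-H/8$ and $b=250$, so
\[
f=h_1-(h_1-h_0)\chi_0+250s+\Lambda+\chi\Gamma+\chi_*\Gamma_* .
\]
If $s\le1$, then $\chi_0=1$ on $\cU$ and $\partial_\theta f=-H/8$, so take $v=e_\theta$. If $s>1$, take $v=-(0,s,p,q,0)/s$, which is feasible and has norm at most $2$. Its $p$- and $q$-components have norms at most $1/r$ and $4/r$. Hence $0\le\partial_v\chi_0\le1$, $|\partial_v\chi|\le7$, $|\partial_v\chi_*|\le8$ and $|\partial_v\Gamma|\le54/r\le1$. It follows that
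\[
\partial_vf\le-250+7\cdot16+1+8\cdot12=-41 .
\]

\textbf{Case 3: $\theta\in[3.5,5.5]$.} On $\cU$ we have $h_0=h_1$, $h_1'\le7H/8$, $h_2'=-H/8$ and $b=-250$, so
\[
f=h_1\chi+h_2(1-\chi)-250s+\Lambda+\chi\Gamma+\chi_*\Gamma_* .
\]
If $s\le r-1$, take $v=e_s$, for which $\partial_vf\le-250+12$. Now let $s>r-1$. Then $\chi_*=0$ on $\cU$ and $\partial_\theta f\le H\chi-H/8$. It suffices to find a feasible displacement $v'$ with $\norm{v'}\le10$ and $\partial_{v'}f\le-\chi/4$, since $v=v'+e_\theta/(4H)$ then satisfies \eqref{eq:descent}.
\begin{itemize}
\item If $\norm{q-Wp}>1/2$, then this norm exceeds $0.42>22/r$ on $\cU$. So $\chi=0$ on $\cU$, and $v'=0$ works.
\item If (A) holds or $a_j\ge0.6$, take $v'=v_z$.
\item Otherwise (B) holds, $a_j<0.6$ and $\norm{q-Wp}\le1/2$. Let $v'$ change $p$ by $\Delta=(s/r)u_j/\norm{u_j}-p$ and $q$ by $W\Delta$. Then $\norm{v'}\le8$. The move is feasible because $\norm{q+W\Delta}\le1/2+3s/r\le4s/r$. The cutoff $\chi$ is constant along $v'$, and $\inner{u_j}\Delta\ge0.999\cdot0.9-0.6>1/4$. Since $|a_j|<2$ on $\cU$, we get $\partial_{v'}f=\chi\,\partial_a\varphi\,\inner{u_j}\Delta\le-\chi/4$.\qedhere
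\end{itemize}
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:info}}
\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $x_i$ be its $i$-th query, with components $p_i,q_i$, and let $Y_i=f^\circ(x_i)+\varepsilon_i$ be the answer. Standard Gaussian concentration~\cite{vershynin} shows that the parameter is regular except with probability $(2T+2)e^{-cn}\le1/10$.

Say that query $i$ is \emph{in the tube} if $\norm{q_i-Wp_i}<22/r$, that is, if $\chi(x_i)>0$. Define subspaces of $\R^n$ by $V_0=\{0\}$ and
\[
V_i=\begin{cases}V_{i-1}+\R p_i&\text{if query $i$ is in the tube and }\operatorname{dist}(p_i,V_{i-1})>100/r,\\ V_{i-1}&\text{otherwise.}\end{cases}
\]
Then $V_i$ is determined by $W$ and $Y_{<i}$, and every query in the tube has $\operatorname{dist}(p_i,V_i)\le100/r$. Let $k=\lfloor n/10^4\rfloor$.

\textbf{Step 1: the tube is entered in few directions.} We claim that
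\begin{align}\label{eq:few}
\Pr(\dim V_N\ge k)\le1/10 .
\end{align}
Condition on all $u_j$ and $w_j$. Let $\mathbb P$ be the joint law of $(W,Y)$, and let $\mathbb Q$ be the product of its marginals. At a feasible point, $f^\circ$ depends on $W$ only through $(h_1-h_2+\Gamma)\chi$. So it is $(H+16)r$-Lipschitz in $W$ for the Frobenius norm. The likelihood $\varrho(Y\mid W)$ satisfies
\[
\nabla_W\log\varrho=\sigma^{-2}\sum_i\varepsilon_i\nabla_Wf^\circ(x_i),
\]
which is a sum of martingale differences. The Gaussian logarithmic Sobolev inequality~\cite{gross} states that $\KL(\nu\,\|\,\nu_0)\le\frac1{2n}\E_\nu\norm{\nabla\log(d\nu/d\nu_0)}^2$ for $\nu_0=\cN(0,I/n)$. Applying it to the posterior of $W$ and averaging over $Y$,
\[
\KL(\mathbb P\,\|\,\mathbb Q)\le\frac1{2n}\E\norm{\nabla_W\log\varrho}_F^2\le\frac{N(H+16)^2r^2}{2n\sigma^2}\le Tnr^6 .
\]
Under $\mathbb Q$ the queries are independent of $W$. If $\dim V_N\ge k$, there are $k$ queries in the tube, each of whose $p$-components is farther than $100/r$ from the span of the earlier ones. Fix $k$ queries with this distance property. Given the action of $W$ on the earlier ones, $Wp_i$ is Gaussian with covariance at least $(100/r)^2I/n$. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$. So $Wp_i$ falls within $22/r$ of $q_i$ with conditional probability at most $(0.22\sqrt e)^n\le e^{-n}$. A union bound gives
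\[
\mathbb Q(\dim V_N\ge k)\le(Ne^{-n})^k\le e^{-nk/2}.
\]
By data processing, $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\KL(\mathbb P\,\|\,\mathbb Q)+\log2$ for every event $\mathcal E$. Thus the probability in \eqref{eq:few} is at most $2(Tnr^6+1)/(nk)$, which is at most $1/10$ because $n\ge CTr^6$.

\textbf{Step 2: these directions miss some $u_j$.} Let $e_1,e_2,\dots$ be the orthonormal basis of $V_N$ obtained by Gram--Schmidt in the order of addition, and let $\tau_l$ be the query that adds $e_l$. For $l>\dim V_N$, set $e_l=0$ and $\tau_l=\infty$. Let $\Pi$ be the projection onto $\operatorname{span}(e_1,\dots,e_k)$.

We have $\nabla_{u_j}f^\circ(x_i)=c_{ij}p_i$, where $c_{ij}$ is the value of $\chi\pi_j\,\partial_a\varphi(a_j,\zeta_j)$ at $x_i$, with right derivatives at the kinks. These coefficients vanish outside the tube, and $\sum_jc_{ij}^2\le49^2$. So the martingale sums
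\[
B_j=\sigma^{-2}\sum_{i=1}^N\varepsilon_ic_{ij}\,(p_i-\Pi_{V_i}p_i)
\]
satisfy
\begin{align}\label{eq:B}
\sum_j\E\norm{B_j}^2\le\frac{49^2\cdot10^4\,N}{r^2\sigma^2}\le3\cdot10^{-4}\,Tn^2 .
\end{align}
The vector $e_l$ is orthogonal to $V_i$ for $i<\tau_l$ and belongs to $V_i$ for $i\ge\tau_l$. Writing $\varrho_t$ for the likelihood of $Y_{<t}$ given the whole parameter, we therefore have
\[
\inner{e_l}{B_j}=\sigma^{-2}\sum_{i<t}\varepsilon_ic_{ij}\inner{e_l}{p_i}=\inner{e_l}{\nabla_{u_j}\log\varrho_t}\qquad\text{on }\{\tau_l=t\}.
\]
Fix $Y_{<t}$ and all parameters except $u_j$. This determines whether $\tau_l=t$, and if so it determines $e_l$. The likelihood is a bounded Lipschitz function of $u_j$, so integration by parts against the prior $\nu_0=\cN(0,I/n)$ gives
\[
\int\inner{e_l}{u_j}^2\varrho_t\,d\nu_0(u_j)=\frac1n\int\big(1+\inner{e_l}{u_j}\inner{e_l}{\nabla_{u_j}\log\varrho_t}\big)\varrho_t\,d\nu_0(u_j).
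\]
Integrate over the fixed variables on $\{\tau_l=t\}$, and sum over $t\le N$ and $l\le k$:
\[
\E\norm{\Pi u_j}^2\le\frac kn+\frac1n\E\inner{\Pi u_j}{B_j}\le\frac kn+\frac12\E\norm{\Pi u_j}^2+\frac{\E\norm{B_j}^2}{2n^2}.
\]
By \eqref{eq:B}, some fixed index $j$ has $\E\norm{\Pi u_j}^2\le5\cdot10^{-4}$. Markov's inequality gives $\norm{\Pi u_j}\le1/8$ except with probability $1/10$. Combine this with regularity and \eqref{eq:few}. With probability at least $7/10$, the parameter is regular and
\begin{align}\label{eq:miss}
\inner{u_j}{p_i}\le\frac18+1.1\cdot\frac{100}r\le\frac14\qquad\text{for every query $i$ in the tube.}
\end{align}

\textbf{Step 3: $w_j$ is never revealed.} Consider a second run with the same parameter and noise, in which $\zeta_j$ is replaced by $0$ in the formula for $f^\circ$. Its queries and output are independent of $w_j$. For a fixed $z$ with $\norm z\le5$, the spherical cap bound gives $\Pr(\inner{w_j}z>1)\le e^{-n'/50}$. So all $N+1$ points of the second run have $\zeta_j\le1$, except with probability $(N+1)e^{-n'/50}\le1/10$.

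The replacement does not change $f^\circ(x)$ if $\zeta_j\le1$ and either $\chi=0$ or $a_j\le1/4$. When the last event and \eqref{eq:miss} both hold, induction on the queries shows that the two runs coincide. The actual output then has $\zeta_j\le1$. The total failure probability is at most $4/10$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower} and Its Consequences}\label{app:final}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a small universal $c_1>0$, take
\[
r=c_1\sqrt{L/\epsilon},\qquad T=\lfloor c_1\gamma/(\delta\epsilon)\rfloor,\qquad\lambda=100\delta,\qquad\mu=400\lambda\epsilon .
\]
Use the set $\lambda\cX$, the function $\mu f(\cdot/\lambda)$, and $x_0=0$. If $c$ is small enough in terms of $c_1$, then $r\ge1000$. Also $T\ge\lfloor r\rfloor$, because $\gamma\ge\delta\sqrt{L\epsilon}$.

By Lemma~\ref{lem:geometry}(a) and $\gamma\le\delta L^2/\epsilon$, the Lipschitz constant is at most $C\epsilon(r^2+\sqrt T)\le C(c_1^2+\sqrt{c_1})L$. The oscillation is at most $C\delta\epsilon(r+T)\le2Cc_1\gamma$. Assumption~\ref{asm:f} thus holds for small $c_1$.

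The rescaling turns $\gap_{1/100}>1/400$ into $\gap_\delta>\epsilon$, and noise level $\sigma$ corresponds to $\sigma/\mu$ before rescaling. Now
\[
Tn^2r^2(\sigma/\mu)^2=\Theta\big(d^2\sigma^2\gamma L\delta^{-3}\epsilon^{-4}\big),
\]
so the hypotheses of the theorem imply those of Lemma~\ref{lem:info}. Hence, for some regular parameter, the output has $\min_j\zeta_j\le1$ with probability at least $3/5$. For this parameter $f=f^\circ$ on $\cX$. Every feasible point within $1/100$ of such an output, in the unscaled units, satisfies the hypothesis of Lemma~\ref{lem:geometry}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The upper bounds follow from Theorem~\ref{thm:upper} and Remark~\ref{rmk:free} with accuracy $\epsilon/3$, Markov's inequality, and Proposition~\ref{prop:gm}(a). The lower bounds follow from Theorem~\ref{thm:lower}. For criterion \eqref{eq:gm}, apply it with radius $2\delta$ and use Proposition~\ref{prop:gm}(b). Its condition on the dimension holds because $\gamma/(\delta\epsilon)\le(L/\epsilon)^2$.
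\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:compact}]
Work in the unscaled units. Restrict the unused coordinates to a ball. Restrict $\theta$ to an interval around $0$ that contains at least $20\cdot2^N$ multiples of $8$, and let $\theta^*$ be a uniformly random one of them. Replace $\theta$ by $-|\theta-\theta^*|$ in $f$ and $f^\circ$.

For each fixed $\theta^*$, Lemma~\ref{lem:info} still applies, since the new oracle can be simulated by the old one. The bounds of Lemma~\ref{lem:geometry}(a) are unchanged. The vectors in \eqref{eq:descent} have $\theta$-component in $[0,1]$. Reflecting this component when $\theta>\theta^*$ shows that Lemma~\ref{lem:geometry}(b) holds wherever $|\theta-\theta^*|\ge2$.

By periodicity, each answer depends on $\theta^*$ only through the side on which the query lies. With all other randomness fixed, there are thus at most $2^N$ possible outputs. So the output has $|\theta-\theta^*|\le3$ with probability at most $1/20$, and the algorithm fails with probability at least $3/5-1/20>1/2$.
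\end{proof}

\end{document}
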